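# Optimal Analysis Operators: How Many Measurements Can Redundancy Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design problem behind $\ell^1$-analysis minimization: how few Gaussian measurements does the best analysis operator with $N$ rows need on a given class of signals in $\mathbb R^n$? For signals supported on a wavelet tree with $k\ge 2\log_2n$ nodes, we determine the answer for every $N\ge n$. Up to numerical constants, it is
$$k\Big[\log\Big(2+\frac{n}{N-n+k}\Big)+\log\log\frac{en}{k}\Big].$$
Thus no basis can exploit the tree structure, a small fraction of extra rows replaces the usual logarithm by an iterated one, and no amount of redundancy removes the latter. For piecewise polynomials with $s$ arbitrarily placed breakpoints, our operators attain the optimal rate $s\log(en/s)$ with $N/n\to1$ as $n/s\to\infty$. Every weighted orthonormal basis needs order $s\log^2(en/s)$. For piecewise constant signals, an explicit multiscale difference operator is also optimal.

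## 1 Introduction

A standard way to reconstruct a signal $x^*\in\mathbb R^n$ from measurements $y=Ax^*+e\in\mathbb R^m$ with $\|e\|_2\le\eta$ is the *analysis basis pursuit*
$$\min_{x\in\mathbb R^n}\|\Psi x\|_1\quad\text{subject to}\quad\|Ax-y\|_2\le\eta.\tag{BP}$$
The *analysis operator* $\Psi\in\mathbb R^{N\times n}$ is chosen by the user. Popular choices are finite differences, wavelet bases, and wavelet frames with $N\gg n$.

### 1.1 Does Redundancy Help, and by How Much?

Genzel, Kutyniok, and März [GKM21] showed that the sparsity of $\Psi x^*$ can be a poor predictor of the success of (BP). In their experiments on piecewise constant signals, one weighting of the redundant Haar frame beats the Haar basis, while another needs almost $n$ measurements. They therefore proposed choosing $\Psi$ by minimizing the sampling rate over a signal class [GKM21, App. C]. They also recalled a question going back to [EMR07]: how does the redundancy of $\Psi$ affect recovery?

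Guarantees for a given operator cannot settle these matters, because all operators have to be compared at once. We address three questions:

- **(Q1)** *Limits.* Which sampling rates are out of reach for every operator with $N$ rows?
- **(Q2)** *Redundancy.* How does the best rate depend on $N$, and when does it stop improving?
- **(Q3)** *Design.* Which operators are optimal for piecewise constant and piecewise linear signals, the benchmark classes of [GKM21]?

### 1.2 Main Contributions and Overview

Theorem 2.2 gives a lower bound for all operators and a broad family of signal classes. Theorem 2.3 answers (Q2) for wavelet trees, up to constants and for every $N\ge n$. Theorems 2.4 and 3.1 answer (Q3), with no separation condition on the breakpoints. The table lists the optimal orders for large $n/k$ and $n/s$.

| Signal class | Orthogonal rows | All operators with $N$ rows, for any $N\ge2n$ |
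|---|---|---|
| Wavelet trees with $k$ nodes | $k\log(n/k)$ | $k\log\log(n/k)$ |
| Piecewise polynomials with $s$ breakpoints | $s\log^2(n/s)$ | $s\log(n/s)$ |

The results are stated in Sections 2 and 3. Section 4 compares them with earlier work, Section 5 lists open problems, and Section 6 contains the proofs.

### 1.3 General Notation

We write $[n]=\{1,\dots,n\}$, and $B$ is the Euclidean unit ball. The rows of $\Psi$ are $\psi_1,\dots,\psi_N$, zero rows are allowed, and $f(x)=\|\Psi x\|_1$. The orthogonal projection onto a subspace $V$ is $P_V$. The vector $g$ is standard Gaussian, and $w(K)=\mathbb E\sup_{h\in K}\langle g,h\rangle$ is the mean width. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the parameters $\theta$ and $r$ introduced below.

## 2 Main Results

### 2.1 Model Setup and Notation

The matrix $A$ has independent standard Gaussian entries. The descent cone of $f$ at $x$ and its statistical dimension are
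$$\mathcal C(\Psi,x)=\operatorname{cone}\{h:f(x+h)\le f(x)\},\qquad \delta(\Psi,x)=\mathbb E\Big(\sup_{h\in\mathcal C(\Psi,x)\cap B}\langle g,h\rangle\Big)^2.$$
Noiseless recovery of $x\neq0$ by (BP) changes from likely failure to likely success in a window of width $O(\sqrt\delta)$ around $m=\delta(\Psi,x)$ [ALMT14].

**Definition 2.1.** The *optimal sampling rate* of a class $\mathcal X\subset\mathbb R^n$ with $N$ analysis vectors is
$$M_N(\mathcal X)=\inf_{\Psi\in\mathbb R^{N\times n}}\ \sup_{x\in\mathcal X}\delta(\Psi,x).$$

This is the worst-case version of [GKM21, Problem C.1], with the true sample complexity as the loss and no restriction on the operator. For $N\ge n$, put
$$L(k)=\log\frac{en}k,\qquad R_N(k)=\log\Big(2+\frac n{N-n+k}\Big).$$

Except in Theorem 2.2, $n$ is a power of two. The $n-1$ dyadic subintervals of $[n]$ of length at least two are the nodes of a binary tree with root $[n]$. A *rooted subtree* is a nonempty set of nodes closed under taking parents. We consider two classes.

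- $\mathcal T_k$ consists of the signals whose coefficients in a fixed orthonormal wavelet basis vanish outside a rooted subtree with at most $k$ nodes. The scaling coefficient is attached to the root. Since $M_N$ is rotation invariant, we may use the Haar basis.
- $\mathcal P_{s,r}$ consists of the signals that agree with a polynomial of degree less than $r$ on each interval of a partition of $[n]$ into at most $s+1$ intervals. A *breakpoint* is the gap between two consecutive intervals.

### 2.2 A Lower Bound for All Analysis Operators

**Theorem 2.2.** *Let $1\le k\le n\le N$ and $\theta>0$. Let $V\subset\mathcal X$ be a random subspace that takes finitely many values and satisfies $\dim V\le k$ and $\mathbb EP_V\succeq\theta\frac kn I$. Then*
$$M_N(\mathcal X)\gtrsim k\,R_N(k).$$

The hypothesis holds, for example, for the union of $n/k$ disjoint coordinate blocks of size $k$. Even on this very small class, every square operator needs order $k\log(en/k)$ measurements, which is the rate for all $k$-sparse vectors. Neither weights nor non-orthogonal rows change this.

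### 2.3 The Optimal Sampling Rate for Wavelet Trees

**Theorem 2.3.** *For $2\log_2n\le k<n$ and every $N\ge n$,*
$$M_N(\mathcal T_k)\asymp k\,\big[R_N(k)+\log L(k)\big].$$

The optimal order improves until $N-n$ reaches about $n/L(k)$. Further rows gain at most a constant factor. In particular, no analysis operator attains the rate $O(k)$ of model-based greedy recovery [BCDH10].

### 2.4 The Optimal Sampling Rate for Piecewise Polynomials

A signal in $\mathcal P_{s,r}$ has a multiwavelet tree with $O(sL(s))$ nodes. Its coefficients are constrained enough that the iterated logarithm disappears.

**Theorem 2.4.** *Let $r\ge1$ and $2\le s<n\le N$.*

1. *We have*
$$sL(s)\lesssim M_N(\mathcal P_{s,r})\lesssim s\big[L(s)+R_N(s)^2\big].$$
*In particular, $M_N(\mathcal P_{s,r})\asymp s\log(en/s)$ whenever $N\ge n+ne^{-\sqrt{L(s)}}$.*
2. *If the rows of $\Psi$ are pairwise orthogonal, then $\delta(\Psi,x)\gtrsim sL(s)^2$ for some $x\in\mathcal P_{s,1}$. An orthonormal basis attains this order on $\mathcal P_{s,r}$.*

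### 2.5 Uniform and Robust Recovery

Each lower bound concerns a single signal that does not depend on $A$. Each upper bound is proved for the squared mean width of the entire union $\bigcup_{x\in\mathcal X}\mathcal C(\Psi,x)\cap B$. Gordon's theorem, stated as (W1) in Subsection 6.1, therefore gives the following.

**Corollary 2.5.** *Let $M$ be any of the upper bounds in Theorems 2.3, 2.4, and 3.1, and let $\Psi$ be the operator from its proof. If $u>0$ and $m\ge C(M+u^2)$, then with probability at least $1-e^{-u^2/2}$, every solution $\hat x$ of (BP) satisfies*
$$\|\hat x-x^*\|_2\le4\eta/\sqrt m,$$
*simultaneously for all $x^*$ in the class and all $\|e\|_2\le\eta$.*

## 3 Application to Gradient-Sparse Signals

For piecewise constant signals, there is an explicit optimal operator without parameters. Define $\Psi_{1/2}$, which has fewer than $n\log_2n$ rows, by
$$\|\Psi_{1/2}x\|_1=\sum_{b\in\{1,2,4,\dots,n/2\}}\frac1{\sqrt b}\sum_{t=1}^{n-b}|x_{t+b}-x_t|.$$

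**Theorem 3.1.** *For $1\le s<n$ and every $x\in\mathcal P_{s,1}$, we have $\delta(\Psi_{1/2},x)\lesssim s\log(en/s)$.*

The term $b=1$ alone is total variation, which needs at least order $\sqrt{sn}$ measurements for uniform recovery [CX15]. Analysis sparsity does not explain the improvement: one jump in the middle produces $n-1$ nonzero coefficients, yet $O(\log n)$ measurements suffice.

The theorem extends to any connected graph on $n$ vertices. A signal that changes across at most $s$ edges has at most $2s$ jumps in depth-first order, because a depth-first tour uses each edge at most twice [PSST18]. Applying $\Psi_{1/2}$ in this order gives the same rate.

## 4 Related Literature

### 4.1 Guarantees for a Given Operator

The bounds of [CENR11, KR15] depend on analysis sparsity, and that of [GKM21] depends on the Gram matrix and the signs of the coefficients. For total variation in one dimension, the rate $s\log^2n$ holds when the jumps are well separated [GMS22]. Bounds of order $s\log(en/s)$ for trend filtering hold under a minimum length condition [GLCS20].

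Nonlocal and multiscale differences have been used as regularizers before [GO08, SP17], and $\|\Psi_{1/2}x\|_1$ is a discrete form of the classical Besov seminorm of $B^{1/2}_{1,1}$. We know of no earlier $\ell^1$-analysis guarantee of order $s\log(en/s)$ for Gaussian measurements and all signals with $s$ jumps.

### 4.2 Optimizing the Regularizer

The closest lower bounds are due to Kelner, Koehler, Meka, and Rohatgi [KKMR21]. They construct correlated designs on which every, possibly rectangular, preconditioner of the basis pursuit needs polynomially many samples. For the design corresponding to piecewise constant signals, they use the Haar basis, and save a logarithm in the error bound by a non-convex algorithm. Our results give matching bounds for standard classes and determine the dependence on $N$. A general framework for optimal convex regularizers is developed in [TGV24].

### 4.3 Structured Sparsity and Proof Techniques

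Convex penalties for trees appear in [ZRY09, OB12, RRN12]. Our construction combines the descendant groups of [ZRY09] with weights inside each group, as in [JAB11]. It then replaces each Euclidean norm by a short $\ell^1$-sketch [PV14].

Lemma 6.2 is a thresholding argument in the spirit of tree approximation [CDDD01]. The proof of Theorem 2.2 uses a crude form of the dissection of a zonotope into parallelepipeds [She74]. It can be read as a lower bound for Kashin-type representations [LV10] of Gaussian vectors.

## 5 Discussion and Outlook

For wavelet trees, redundancy is necessary to beat ordinary sparse recovery. For both classes, a vanishing fraction of well-chosen extra rows already gives the best order available to any analysis operator. Three problems remain open.

- *Square operators on $\mathcal P_{s,r}$.* For $N=n$ and non-orthogonal rows, we only locate the optimal rate between $sL(s)$ and $sL(s)^2$.
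- *Other classes.* We do not know for which structured sparsity models $M_N\asymp kR_N(k)+\inf_{N'}M_{N'}$ holds.
- *Constants.* Ours are not optimized, and we make no claim about performance at moderate $n$.

## 6 Proofs of Main Results

Subsection 6.1 collects tools. Subsections 6.2 and 6.3 prove Theorem 2.2 and the lower bound for trees. Subsections 6.4 and 6.5 construct and analyze the optimal operators. The last two subsections complete Theorems 2.4 and 3.1.

### 6.1 Descent Cones and Gaussian Mean Width

We use three known facts.

- **(W1)** For a subset $K$ of the unit sphere, $\inf_{h\in K}\|Ah\|_2\ge\sqrt{m-1}-w(K)-u$ with probability at least $1-e^{-u^2/2}$ [Gor88].
- **(W2)** For $1\le b\le d$, the $b$-sparse unit vectors in $\mathbb R^d$ have squared mean width $\asymp b\log(ed/b)$. So does $\{h\in B:\|h\|_1\le2\sqrt b\}$ [PV13]. Hence an orthonormal basis has the uniform rate $O(bL(b))$ on its $b$-sparse vectors.
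- **(W3)** For all $p,d\ge1$, there is $G\in\mathbb R^{p\times d}$ with
$$\big|\|Gy\|_1-\|y\|_2\big|\le C\sqrt{\log(2d)/p}\,\|y\|_1\qquad(y\in\mathbb R^d).$$
This is [PV14, Lem. 2.1] applied to the $\ell^1$-ball.

**Lemma 6.1.** *Let $\|x\|_2=1$ and*
$$K(x)=\Big\{h\in B:\sum_{i:\langle\psi_i,x\rangle=0}|\langle\psi_i,h\rangle|\le f(x)\Big\}.$$
*Then $w(K(x))\le4\sqrt{\delta(\Psi,x)}$.*

*Proof.* Put $z=\Psi^{\mathsf T}\operatorname{sign}(\Psi x)$ and $K^-=\{h\in K(x):\langle z,h\rangle\le0\}$. For $h\in K^-$, the directional derivative of $f$ at $x$ along $h-x$ is
$$\langle z,h\rangle-f(x)+\sum_{i:\langle\psi_i,x\rangle=0}|\langle\psi_i,h\rangle|\le0.$$
Since $f$ is piecewise linear, $h-x\in\mathcal C(\Psi,x)\cap2B$. Thus $w(K^-)\le2\sqrt{\delta(\Psi,x)}$. Finally, $K(x)=K^-\cup(-K^-)$, and both sets contain the origin. ∎

### 6.2 Proof of Theorem 2.2

Fix $\Psi\ne0$, the other case being trivial, and let $M=\sup_{x\in\mathcal X}\delta(\Psi,x)$. Rescale $\Psi$ so that the maximum of $f$ over the unit vectors in all values of $V$ is $\sqrt M$. Lemma 6.1 at a maximizer gives
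$$w(K)\le4\sqrt M,\qquad K=\{h\in B:f(h)\le\sqrt M\}.$$
Taking traces shows that some value of $V$ has dimension at least $\theta k$. Its unit ball lies in $K$, so $M\gtrsim k$. We may therefore assume $N\le2n$. Since $kR_N(k)\lesssim n$, we may also assume $M\le cn$ for a small constant $c$.

**Step 1: The rows are short on average.** We have $\|P_V\psi_i\|_2\|\psi_i\|_2\ge\|P_V\psi_i\|_2^2$, and therefore
$$\sqrt{Mk}\ge\mathbb Ef(P_Vg)=\sqrt{2/\pi}\sum_i\mathbb E\|P_V\psi_i\|_2\gtrsim\frac kn\sum_i\|\psi_i\|_2.$$
Hence
$$\sum_i\|\psi_i\|_2\lesssim n\sqrt{M/k}.\tag{6.1}$$

**Step 2: The rows generate a zonotope of large Gaussian measure.** By (W1), there is a subspace $E$ of codimension between $1$ and $CM$ that contains no unit vector of $K$. Its dimension $d$ is at least $n/2$. By homogeneity, $\{h\in E:f(h)\le\sqrt M\}\subset K$. Thus $\{h\in E:f(h)\le1\}$ has mean width at most $4$. Its polar in $E$ is
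$$Z=\sum_i[-P_E\psi_i,P_E\psi_i].$$
By Markov's inequality, $8Z$ has standard Gaussian measure at least $1/2$ in $E$.

**Step 3: Covering the zonotope.** Put $q=N-d$. For $y\in8Z$, choose a vertex of the polytope
$$\Big\{a\in[-8,8]^N:\sum_ia_iP_E\psi_i=y\Big\}.$$
The generators with $|a_i|<8$ are linearly independent. Extend them to a basis of $E$ consisting of generators. The other $q$ coefficients are $\pm8$. So $8Z$ is covered by at most $2^q\binom Nq$ translates of parallelepipeds $8\sum_{i\in\mathcal B}[-P_E\psi_i,P_E\psi_i]$, where $\mathcal B$ indexes a basis.

Consider such a translate in the Gram–Schmidt coordinates of its basis. Given the later coordinates, the coordinate belonging to $i$ is confined to an interval of length at most $16\|\psi_i\|_2$. The Gaussian measure of the translate is therefore at most
$$\prod_{i\in\mathcal B}\mathbb P\big(|g_1|\le8\|\psi_i\|_2\big)\le\exp\big(-cne^{-CM/k}\big).$$
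Here we used that, by (6.1), at least $d/2$ of these rows have norm at most $C\sqrt{M/k}$. It follows that
$$ne^{-CM/k}\lesssim1+q\log(2eN/q)\lesssim\sqrt{qn}.$$
Since $q\lesssim(N-n+k)M/k$, we obtain $n/(N-n+k)\lesssim(M/k)e^{CM/k}$. Together with $M\gtrsim k$, this proves $R_N(k)\lesssim M/k$. ∎

### 6.3 Proof of the Lower Bound in Theorem 2.3

Let $b\in(k/4,k/2]$ be a power of two. Choose a uniformly random node of length $b$, and take it together with all its ancestors and descendants. The resulting subspace lies in $\mathcal T_k$, has dimension at most $k$, and contains each wavelet coordinate with probability at least $k/(4n)$. Theorem 2.2 gives $M_N(\mathcal T_k)\gtrsim kR_N(k)$.

Now fix any $\Psi$, work in wavelet coordinates, and put $M=\sup_{x\in\mathcal T_k}\delta(\Psi,x)\gtrsim k$. It remains to prove $M\gtrsim k\log H$, where $H=\lfloor\frac14\log_2(n/k)\rfloor$. We may assume that $H$ is large. Since $k\ge8H$, there is a power of two $p\ge1$ with $k/16<pH\le k/8$. We may also assume $M\le pH^2$.

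**Step 1: A random tree and a common normalization.** From each of the $p$ nodes at depth $\log_2p$, start an independent, uniformly random downward path $u_{a,1},\dots,u_{a,H}$, where $a\in[p]$. Let $T$ consist of these paths and all nodes of smaller depth than their starting points. Then $|T|\le k/4$. Write $\mathbb R^T$ for the span of the wavelet coordinates in $T$.

The function $f$ cannot vanish on every possible $\mathbb R^T$, because then $M\ge\dim\ker\Psi\ge p2^{H-1}$. Rescale $\Psi$ so that the maximum of $f$ over their unit vectors is $\sqrt M$, attained at $x_0\in\mathbb R^{T_0}$. Testing $f$ on a Gaussian vector in $\mathbb R^T$ gives, for every $T$,
$$\sum_i\big\|\psi_i|_T\big\|_2\lesssim\sqrt{Mk}.\tag{6.2}$$

For a set $S$ of nodes, let $f_S(h)=\sum_{i:\psi_i|_S=0}|\langle\psi_i,h\rangle|$. Given $T$, choose a generic unit vector $x\in\mathbb R^{T\cup T_0}\subset\mathcal T_k$ close to $x_0$. Then $f(x)\ge\sqrt M/2$, and every row orthogonal to $x$ vanishes on $T$. Lemma 6.1 yields
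$$w\big(\{h\in B:f_T(h)\le\sqrt M\}\big)\le8\sqrt M.\tag{6.3}$$

**Step 2: Few coordinates are weakly penalized.** Let $1\le t\le\sqrt M$ and $U=\{u:f_T(e_u)\le t\}$, where $e_u$ is the coordinate vector of the node $u$. The set in (6.3) contains all $\lfloor M/t^2\rfloor$-sparse unit vectors supported on $U$. By (W2),
$$|U|\le Me^{Ct^2}.\tag{6.4}$$

Let $d$ be a power of two with $2\log_2(4H)\le d\le H/2$. For $a\in[p]$ and $d<j\le H$, consider the $2^d$ nodes that lie $d$ levels below $u_{a,j-d}$. These $p(H-d)$ sets are disjoint. Apply (6.4) with $t=c\sqrt d$, where $c$ is small. Then
$$|U|\le pH^22^{d/2}\le pH2^d/4,$$
so at least half of the nodes in these sets have $f_T(e_u)>c\sqrt d$.

Let $T(a,j-d)$ be the tree obtained by cutting path $a$ after position $j-d$. Then $f_{T(a,j-d)}\ge f_T$. Given the cut tree, $u_{a,j}$ is uniform on the $2^d$ nodes just considered. Consequently,
$$\mathbb E\sum_{a=1}^p\sum_{j=d+1}^Hf_{T(a,j-d)}(e_{u_{a,j}})\gtrsim k\sqrt d.\tag{6.5}$$

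**Step 3: Summing over $d$.** Multiply (6.5) by $d^{-1/2}$ and sum over the admissible $d$. The right side is at least $ck\log H$.

On the left, fix $T$ and a row $\psi$. The row contributes to path $a$ only if it is nonzero on that path and vanishes on all the others. So it contributes to at most one path. Let $j_0$ be its first nonzero position there. A contribution at $(j,d)$ requires $0\le j-j_0<d$. Its total contribution is therefore at most
$$C\sum_{j=j_0}^H\frac{|\psi(u_{a,j})|}{\sqrt{1+j-j_0}}\lesssim\sqrt{\log H}\,\big\|\psi|_T\big\|_2.$$
By (6.2), $k\log H\lesssim\sqrt{Mk\log H}$, as required. ∎

### 6.4 Construction of the Optimal Operators

We use the discrete form of Alpert's multiwavelets [Alp93]. For an interval $I$, let $\Pi(I)\subset\mathbb R^n$ be the space of polynomials of degree less than $r$ on $I$, extended by zero. If the node $I$ has halves $I'$ and $I''$, put
$$W_I=(\Pi(I')\oplus\Pi(I''))\ominus\Pi(I).$$
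At the root, include $\Pi([n])$ as well. Then $\mathbb R^n$ is the orthogonal sum of the $W_I$, and $\dim W_I\le2r$. Fix an orthonormal basis of each space and write $h_u$ for the coefficient block of $h$ at the node $u$. For $r=1$, this is the Haar basis.

The *height* of a node $v$ is $\operatorname{ht}(v)=\log_2|v|$. We write $u\subset v$ for descendants, including $v$ itself, and define
$$D_vh=\Big(\frac{h_u}{\sqrt{1+\operatorname{ht}(v)-\operatorname{ht}(u)}}\Big)_{u\subset v}.$$
If $\operatorname{ht}(v)=j$, this vector has at most $2^j$ entries. By (W3), there is a matrix $G_v$ with $\lceil2^{j/2}\rceil$ rows such that
$$\big|\|G_vy\|_1-\|y\|_2\big|\le\varepsilon_j\|y\|_1,\qquad\varepsilon_j=C2^{-j/5}.\tag{6.6}$$
Put $\kappa=\sum_{j\ge1}\varepsilon_j$. For an integer $\ell\ge1$, define $\Psi_\ell$ by
$$\|\Psi_\ell h\|_1=\sum_u\lambda_u\|h_u\|_1+\sum_{\operatorname{ht}(v)>\ell}\|G_vD_vh\|_1,\qquad\lambda_u=\kappa+2\sqrt\ell\,\mathbf 1_{\{\operatorname{ht}(u)\le\ell\}}.$$
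There are $n2^{-j}$ nodes of height $j$, so $\Psi_\ell$ has at most $n+5n2^{-\ell/2}$ rows.

**Step 1: A width bound on trees.** Let $\Gamma=\max_S\|g_S\|_2/\sqrt{|S|}$, where $S$ ranges over all rooted subtrees. There are at most $4^j$ of size $j$. Gaussian concentration and a union bound give $\mathbb E\Gamma^2\lesssim1$.

**Lemma 6.2.** *For every rooted subtree $T$ and every $h$,*
$$\langle g,h\rangle\le\Gamma\Big(\sqrt{2|T|}\,\|h\|_2+6\sum_{v\notin T}\|D_vh\|_2\Big).$$

*Proof.* For $u\notin T$, put $\alpha_u=\min\{\|D_vh\|_2:v\supset u,\ v\notin T\}$. If $\alpha_u=0$, then $h_u=0$. For $i\in\mathbb Z$, let $S_i=\{u\notin T:\alpha_u\ge2^i\}$. Each $T\cup S_i$ is a rooted subtree.

Let $Q$ be a connected component of $S_i\setminus S_{i+1}$, with top node $v$. The parent of $v$ lies in $T\cup S_{i+1}$, so $\|D_vh\|_2=\alpha_v<2^{i+1}$. Also, $1+\operatorname{ht}(v)-\operatorname{ht}(u)\le|Q|$ for $u\in Q$. Hence $\|h_Q\|_2^2\le4^{i+1}|Q|$, and summing over components gives
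$$\|h_{S_i\setminus S_{i+1}}\|_2\le2^{i+1}\sqrt{|S_i|}.$$

The tree $T$ and the layers with $|S_i|\le|T|$ together contribute at most $\Gamma\sqrt{2|T|}\|h\|_2$ to $\langle g,h\rangle$. Every other layer contributes at most $2\sqrt2\,\Gamma\,2^i|S_i|$. Finally, $\sum_i2^i|S_i|\le2\sum_{u\notin T}\alpha_u$ and $\alpha_u\le\|D_uh\|_2$. ∎

**Step 2: The descent cone.** For $x\ne0$, let $T=\{v:D_vx\ne0\}$, the smallest rooted subtree supporting $x$. Let $k_\ell$ be the number of its nodes of height at most $\ell$, and put
$$\xi_v=\frac{D_vx}{\|D_vx\|_2},\qquad\beta(x)=\sup_{h\in B}\sum_{v\in T}|\langle\xi_v,D_vh\rangle|.$$

**Proposition 6.3.** *Every $h\in\mathcal C(\Psi_\ell,x)\cap B$ satisfies*
$$\langle g,h\rangle\lesssim\Gamma\big(\sqrt{|T|}+\sqrt{\ell k_\ell}+\beta(x)\big).$$

*Proof.* Write $\varphi_v=\|G_v\cdot\|_1$, and suppose $\|\Psi_\ell(x+h)\|_1\le\|\Psi_\ell x\|_1$. With the sums over $v$ restricted to heights above $\ell$, this implies
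$$\sum_{u\notin T}\lambda_u\|h_u\|_1+\sum_{v\notin T}\varphi_v(D_vh)\le\sum_{u\in T}\lambda_u\|h_u\|_1+\sum_{v\in T}\big[\varphi_v(D_vx)-\varphi_v(D_vx+D_vh)\big].\tag{6.7}$$

Fix $v\in T$ of height $j>\ell$, and put $y=D_vx$ and $z=D_vh$. For $t>0$, convexity and (6.6) give
$$\varphi_v(y)-\varphi_v(y+z)\le\frac{\varphi_v(y-tz)-\varphi_v(y)}t\le|\langle\xi_v,z\rangle|+\frac{t\|z\|_2^2}{2\|y\|_2}+\frac{2\varepsilon_j\|y\|_1}t+\varepsilon_j\|z\|_1.$$
Let $n_v$ be the number of descendants of $v$ in $T$. Then $\|y\|_1\le\sqrt{2rn_v}\|y\|_2$. Optimizing $t$ bounds the two middle terms by $C\sqrt{\varepsilon_j}\,n_v^{1/4}\|D_vh\|_2$. Nodes of equal height have disjoint sets of descendants. By Cauchy–Schwarz at each height, these terms sum to at most
$$C\sum_j\sqrt{\varepsilon_j|T|}\,\|h\|_2\lesssim\sqrt{|T|}\,\|h\|_2.$$

Apply (6.6) to the left side of (6.7) as well. The errors $\varepsilon_j\|D_vh\|_1$ from both sides total at most $\kappa\sum_u\|h_u\|_1$. Outside $T$, they are absorbed by the term $\kappa$ in $\lambda_u$. The other part of $\lambda_u$ controls the groups of small height, since
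$$\sum_{v\notin T,\ \operatorname{ht}(v)\le\ell}\|D_vh\|_2\le2\sqrt\ell\sum_{u\notin T,\ \operatorname{ht}(u)\le\ell}\|h_u\|_1.$$
On $T$, we have $\sum_{u\in T}(\lambda_u+\kappa)\|h_u\|_1\lesssim(\sqrt{|T|}+\sqrt{\ell k_\ell})\|h\|_2$. Altogether,
$$\sum_{v\notin T}\|D_vh\|_2\lesssim\big(\sqrt{|T|}+\sqrt{\ell k_\ell}+\beta(x)\big)\|h\|_2.$$
This inequality is homogeneous in $h$, so it holds on the whole cone. Lemma 6.2 completes the proof. ∎

### 6.5 Proofs of the Upper Bounds in Theorems 2.3 and 2.4

Cauchy–Schwarz on each level gives, for $a\ge1$ and $h\in B$,
$$\sum_{|v|\ge n/a}\|D_vh\|_2\le\sum_{0\le i\le\log_2a}2^{i/2}\lesssim\sqrt a.\tag{6.8}$$

**Wavelet trees.** If $N-n<k$, use the wavelet basis and (W2). Otherwise, take $r=1$ and the least $\ell\ge1$ with $5n2^{-\ell/2}\le N-n$. Then $\ell\lesssim R_N(k)$. For $h\in B$,
$$\sum_{|v|<n/k}\|D_vh\|_2^2\le\sum_{1\le i\le\log_2(n/k)}\frac1i\lesssim1+\log L(k).$$
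Together with (6.8) and $|T|\le k$, this gives $\beta(x)^2\lesssim k(1+\log L(k))$. Since $k_\ell\le k$, Proposition 6.3 completes the proof of Theorem 2.3. The bound is uniform because $\Gamma$ does not depend on $x$. ∎

**Piecewise polynomials.** Say that a node *contains* a breakpoint if it contains both adjacent points. Every node of $T$ other than the root contains one. Call a node *fine* if its length is less than $n/s$. There are fewer than $2s$ other nodes, and each level has at most $s$ nodes of $T$. Hence
$$|T|\lesssim sL(s),\qquad k_\ell\le s\ell.$$
By (W2), the multiwavelet basis has the rate $O(sL(s)^2)$. This covers the case $N-n<s$ and the upper bound in part 2. Otherwise, choose $\ell\lesssim R_N(s)$ as above. It remains to prove $\beta(x)^2\lesssim sL(s)$. By (6.8), we only need to consider fine nodes $v$.

Group the fine nodes that contain breakpoints according to the set of breakpoints they contain. Any two of these sets are nested or disjoint, so there are at most $2s$ groups. Each group is a chain of consecutive nodes. The following lemma, proved in Appendix A, says that $\xi_v$ cannot spread out along its own chain.

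**Lemma 6.4.** *If a fine node $v\in T$ lies in the chain $Q$, then $\sum_{u\in Q,\,u\subset v}\|(\xi_v)_u\|_2\lesssim1$.*

Fix $h\in B$ and split each $\langle\xi_v,D_vh\rangle$ by chains. A chain $Q$ whose top node lies $i\ge1$ levels below $v$ contributes at most $(1+i)^{-1/2}\|h_Q\|_2$. Summed over all fine $v$, these contributions are at most
$$C\sqrt{L(s)}\sum_Q\|h_Q\|_2\lesssim\sqrt{sL(s)}.$$

By Lemma 6.4, the chain of $v$ itself contributes at most
$$C\max_{u\subset v}\frac{\|h_u\|_2}{\sqrt{1+\operatorname{ht}(v)-\operatorname{ht}(u)}}.$$
Assign each $v$ to a maximizing $u$. If $m_u$ nodes are assigned to $u$, they have distinct heights, so together they contribute at most $C\sqrt{m_u}\|h_u\|_2$. Since $\sum_um_u\le|T|$, the total is at most $C\sqrt{|T|}$. Thus $\beta(x)^2\lesssim sL(s)$, and Proposition 6.3 gives the upper bound in part 1. ∎

### 6.6 Proof of the Lower Bounds in Theorem 2.4

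**Arbitrary operators.** The set $\Sigma$ of $\lfloor s/2\rfloor$-sparse unit vectors lies in $\mathcal P_{s,1}$. If $x$ maximizes $f$ on $\Sigma$, then $\Sigma-x\subset\mathcal C(\Psi,x)\cap2B$. By (W2), $\delta(\Psi,x)\gtrsim sL(s)$.

**Orthogonal rows.** By the previous bound, we may assume that $n/s$ is large. Write $f(h)=\sum_{i=1}^n\omega_i|\langle\phi_i,h\rangle|$, with an orthonormal basis $(\phi_i)$ and $0\le\omega_1\le\dots\le\omega_n$. Put $q=\lceil\sqrt{ns}\rceil$.

Let $\Phi_i(t)=\langle\phi_i,\mathbf 1_{[t]}\rangle$, and let $n_i$ be the number of $t\in[n]$ with $\Phi_i(t)\ne0$. Cauchy–Schwarz on each maximal run of nonzero values gives $\|\Phi_i\|_2\le n_i$. The summation matrix, which maps $\phi_i$ to $\Phi_i$, has singular values
$$\sigma_j=\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi j}.$$
The numbers $\|\Phi_i\|_2^2$ arise from the $\sigma_j^2$ by a doubly stochastic matrix. Jensen's inequality for the concave function $y\mapsto\min(\sqrt y,n/q)$ therefore gives
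$$\sum_{i>q}\min(n_i,n/q)\ge\sum_{j=1}^n\min(\sigma_j,n/q)-n\gtrsim nL(s).$$

Choose $t_1,\dots,t_s$ independently and uniformly in $[n]$, and let $x$ be a generic combination of the $\mathbf 1_{[t_a]}$. Then $\langle\phi_i,x\rangle\ne0$ with probability $1-(1-n_i/n)^s\gtrsim\frac sn\min(n_i,n/q)$. So for some $x\in\mathcal P_{s,1}$, there is a set $S$ of $b\asymp sL(s)$ indices $i>q$ with $\langle\phi_i,x\rangle\neq0$. Since $n/s$ is large, $b\le q$.

For every unit vector $h$ that is $b$-sparse in $\phi_1,\dots,\phi_q$, the vector
$$h-b^{-1/2}\sum_{i\in S}\operatorname{sign}(\langle\phi_i,x\rangle)\,\phi_i$$
is a descent direction at $x$ of norm $\sqrt2$. By (W2), $\delta(\Psi,x)\gtrsim b\log(eq/b)\gtrsim sL(s)^2$. ∎

### 6.7 Proof of Theorem 3.1

Fix a partition into at most $s+1$ intervals $P$, called pieces, on which $x$ is constant. Concavity gives $\sum_P\log(e|P|)\lesssim sL(s)$. Put
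$$\tau=\sqrt{2L(s)},\qquad\chi(i)=\max(0,\,1-i^{1/4}/\tau).$$
The rows of $\Psi_{1/2}$ are indexed by the edges $(t,t+b)$. Call an edge *inner* if both endpoints lie in the same piece.

**Step 1: Selecting the dual vector.** On edges that are not inner, set $\zeta_{(t,t+b)}=\operatorname{sign}(x_{t+b}-x_t)$. Pairs that leave $[n]$ get the value zero.

Fix a lag $b$ and a piece $P$, and let $t_1<\dots<t_q$ be the points of $P$ in one residue class modulo $b$. The values $\zeta_0$ on $(t_1-b,t_1)$ and $\zeta_q$ on $(t_q,t_q+b)$ are already defined. On the inner edge $(t_i,t_{i+1})$, set
$$\zeta_i=\zeta_0\,\chi(i)\Big(1-\frac iq\Big)+\zeta_q\,\chi(q-i)\frac iq.$$
This formula also holds for $i=0$ and $i=q$. It implies
$$\tau(1-|\zeta_i|)\ge\min\big(\tau,\ \min(i,q-i)^{1/4}\big),\tag{6.9}$$
$$|\zeta_{i-1}-\zeta_i|\le\frac2q+\frac{i^{-3/4}+(q+1-i)^{-3/4}}\tau.\tag{6.10}$$

**Step 2: The subgradient is short.** Let $z=\Psi_{1/2}^{\mathsf T}\zeta$. The lag $b$ contributes $b^{-1/2}(\zeta_{i-1}-\zeta_i)$ to $z_{t_i}$. If $t_i$ is the $d$-th point of $P$ counted from the nearer end, then $\min(i,q+1-i)=\lceil d/b\rceil$. Also, $q\ge\frac12\max(1,|P|/b)$. Using (6.10) and summing the geometric series in $b$, we find
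$$|z_{t_i}|\lesssim|P|^{-1/2}+\tau^{-1}d^{-1/2}.$$
Therefore $\tau^2\|z\|_2^2\lesssim\tau^2s+\sum_P\log(e|P|)\lesssim sL(s)$. Moreover,
$$f(x+h)-f(x)\ge\langle z,h\rangle+\sum_{e\text{ inner}}(1-|\zeta_e|)\,|\langle\psi_e,h\rangle|.$$
Thus every $h\in\mathcal C(\Psi_{1/2},x)\cap B$ satisfies
$$\sum_{e\text{ inner}}\tau(1-|\zeta_e|)\,|\langle\psi_e,h\rangle|\lesssim\sqrt{sL(s)}.\tag{6.11}$$

**Step 3: Passing to Haar coefficients.** Let $I$ be a dyadic interval of length $2b$ inside a piece $P$. Suppose it is the $\nu$-th such interval counted from the nearer end, and put $\mu_I=\min(\tau,\nu^{1/4})$. For the remaining $O(sL(s))$ Haar functions, including the constant one, put $\mu_I=0$.

The Haar coefficient $h_I$ is bounded in absolute value by $\sum_e|\langle\psi_e,h\rangle|$, summed over the $b$ edges of lag $b$ within $I$. These edges have $\min(i,q-i)\ge\nu$, and different intervals use different edges. By (6.9) and (6.11), $\sum_I\mu_I|h_I|\lesssim\sqrt{sL(s)}$. Hence
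$$\langle g,h\rangle\le C\sqrt{sL(s)}+Y,\qquad Y^2=\sum_I\max(0,|g_I|-\mu_I)^2.$$
We have
$$\mathbb EY^2\le\sum_Ie^{-\mu_I^2/2}\lesssim sL(s)+ne^{-\tau^2/2}+\sum_P\log(e|P|)\sum_{\nu\ge1}e^{-\sqrt\nu/2}\lesssim sL(s),$$
which proves the theorem.

Finally, $Y$ is $1$-Lipschitz in $g$ and depends on $x$ only through the partition. There are at most $(en/s)^s$ partitions, so Gaussian concentration gives the same bound for the union of all descent cones. ∎

## Appendix A: Proof of Lemma 6.4

Let $y$ be a polynomial of degree less than $r$, and let $J\subset I$ be intervals with $|J|\ge\max(r,|I|/4)$. Then
$$\max_I|y|\lesssim|J|^{-1/2}\|y\mathbf 1_J\|_2.\tag{A.1}$$
Indeed, apply Lagrange interpolation at $r$ points of $J$ with spacing $\lfloor|J|/r\rfloor$, and average the squared bound over $\lfloor|J|/r\rfloor$ disjoint translates of these points. For $I=J$, the estimate also holds trivially when $|J|<r$.

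Let $v=I_0\supset\dots\supset I_p$ be the chain from $v$ downward. Put
$$d(t)=(1+t)^{-1/2},\qquad e_j(y)=\|y_{I_j}\|_2,\qquad\rho(y)=\Big(\sum_{j<p}d(j)^2e_j(y)^2\Big)^{1/2},$$
where $y_{I_j}$ is the coefficient block at $I_j$. Both $\rho(x)$ and $d(p)e_p(x)$ are at most $\|D_vx\|_2$. So it suffices to show
$$\sum_{j<p}d(j)e_j(x)\lesssim\rho(x).\tag{A.2}$$
For bounded $p$, this is Cauchy–Schwarz. We may thus assume $p\ge1$ and $|I_0|\ge4r$.

The signal $x$ is a polynomial on each component of $I_0\setminus I_p$, and the longer component has at least $|I_0|/4$ points. Replace $x$ on $I_p$ by its projection onto $\Pi(I_p)$, and subtract the polynomial that agrees with $x$ on the longer component. Neither operation changes $e_j(x)$ for $j<p$. On $I_0$, we now have $x=y_1+y_2$, where $y_i\in\Pi(J_i)$, $J_1=I_p$, and $J_2$ is the shorter component. If $J_2$ is empty, omit $y_2$.

Put $\pi_i=\log_2(|I_0|/|J_i|)$, so that $\pi_1=p$. Apply (A.1) to $y_i$ when $|I_j|\le|J_i|$, and to the unit vectors of $W_{I_j}$ otherwise. This gives
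$$e_j(y_i)\lesssim2^{-|j-\pi_i|/2}\|y_i\|_2.$$
Both $d(j)/d(\pi_i)$ and its inverse are at most $(1+|j-\pi_i|)^{1/2}$. Therefore
$$\rho(y_i)\le\sum_{j<p}d(j)e_j(y_i)\lesssim d(\pi_i)\|y_i\|_2,\qquad\Big(\sum_{j<p}\frac{e_j(y_i)^2}{d(j)^2}\Big)^{1/2}\lesssim\frac{\|y_i\|_2}{d(\pi_i)}.\tag{A.3}$$

Each $y\in\{y_2,\,y_1+y_2\}$ vanishes on the longer component. By (A.1), $\|q\|_2\lesssim\|y-q\|_2$ for all $q\in\Pi(I_0)$. Also, $y$ is a polynomial on every dyadic subinterval of $I_0$ other than $I_0,\dots,I_{p-1}$. Hence
$$\sum_{j<p}e_j(y)^2=\operatorname{dist}(y,\Pi(I_0))^2\gtrsim\|y\|_2^2.\tag{A.4}$$

For $y=y_1+y_2$, this gives $d(\pi_1)\|y_1\|_2\lesssim\rho(x)$. For $y=y_2$, Cauchy–Schwarz together with (A.3) and (A.4) gives
$$d(\pi_2)\|y_2\|_2\lesssim\rho(y_2)\le\rho(x)+\rho(y_1)\lesssim\rho(x).$$
The first estimate in (A.3) now yields (A.2). ∎
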